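# A Short Proof of the Subdifferential and Conjugate Formulas for Convex Integral Functions on Suslin Spaces

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Hantoute and Jourani on the ε-subdifferential of a convex integral function. The space and its dual are Suslin, the integrand has an integrable affine minorant, and the integral is finite at some point. No subdifferential chain rule and no description of the norm dual of $L^\infty(T,X)$ are used: the normal cone term comes from Fatou's lemma. The two exact formulas are proved under their original hypotheses, namely Mackey continuity, or norm continuity over a separable Banach space. The formulas with a closure are proved under a condition on the space and the measure which is implicit in the original proof and holds in all metrizable or barrelled spaces. We show that this condition can fail, and that it is necessary if those formulas are to hold for all integrands.

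*Keywords:* Convex integral functions, normal integrands, approximate subdifferentials, Suslin spaces, Fatou's lemma.

*2020 Mathematics Subject Classification:* 49J52, 46N10, 28B20.

## 1. Introduction

Let $f_1,f_2$ be proper, convex and lower semicontinuous (lsc) functions on a locally convex space $X$, both finite at $x$. The sum rule of Hiriart-Urruty and Phelps ([10]) can be written, for $\varepsilon>0$, as

$$\partial_\varepsilon(f_1+f_2)(x)=\mathrm{cl}^{w^*}\bigcup_{\varepsilon_1,\varepsilon_2\ge0,\ \varepsilon_1+\varepsilon_2\le\varepsilon}\big(\partial_{\varepsilon_1}f_1(x)+\partial_{\varepsilon_2}f_2(x)\big).$$

Hantoute and Jourani ([9, Theorem 4.2]) extended it to the integral $I_f(x):=\int_Tf_t(x)\,d\mu$ of a convex normal integrand having an integrable affine minorant, when $X$ and $X^*$ are Suslin. Put

$$C_\varepsilon(x):=\bigcup_{\varepsilon(\cdot)\in\mathcal A_\varepsilon}\int_T\partial_{\varepsilon(t)}f_t(x)\,d\mu,$$

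where $\mathcal A_\varepsilon$ consists of the nonnegative measurable functions with integral at most $\varepsilon$. Their theorem asserts first that

$$\partial_\varepsilon I_f(x)=\mathrm{cl}^{w^*}C_\varepsilon(x)\quad(\varepsilon>0),\qquad \partial I_f(x)=\bigcap_{\varepsilon>0}\mathrm{cl}^{w^*}C_\varepsilon(x).\tag{1}$$

It then gives two exact formulas. If the functional $\tilde I_f(y):=\int_Tf_t(y(t))\,d\mu$ on $L^\infty(T,X)$ is finite and Mackey continuous at a constant function, then

$$\partial_\varepsilon I_f(x)=C_\varepsilon(x)\quad(\varepsilon\ge0).\tag{2}$$

If $X$ is a separable Banach space and the continuity holds for the norm, then

$$\partial I_f(x)=\int_T\partial f_t(x)\,d\mu+\mathrm N_{\operatorname{dom}I_f}(x).\tag{3}$$

We prove (2) and (3) exactly as stated in [9]. Formula (1) needs two provisos which are not in the printed statement. The first is that $I_f$ be finite somewhere, as $f_t\equiv1/t$ on $]0,1[$ shows. The second is

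> **(H)** For each measurable $v:T\to X^*$ there are neighborhoods $V_1,V_2,\dots$ of $0$ in $X$ such that $v(t)\in\bigcup_kV_k^\circ$ for a.e. $t$.

This condition does not involve $f$, and it holds whenever $X$ is metrizable or barrelled. It also follows from the decomposability of $L^1(T,X^*)$, on which the proof in [9] relies (Remark 4.3). Whenever (H) fails, so does (1) for some integrand (Proposition 4.4). We therefore obtain (1) for every space and measure for which it is valid as a general rule.

The proof in [9] writes $I_f$ as the composition of $\tilde I_f$ with the embedding of $X$ into $L^\infty(T,X)$. It computes $\partial_\varepsilon\tilde I_f$ from the Rockafellar–Valadier duality theorem ([15], [17]), and applies one chain rule for (1) and another for (2). Formula (3), which goes back to Ioffe and Levin ([11]), also requires the decomposition of $(L^\infty(T,X))^*$ into integrable and singular parts ([14]). Its conjugate version, [9, Theorem 4.7(ii)], takes a further four-step argument based on a Brøndsted–Rockafellar approximation. Correa, Hantoute and Pérez-Aros obtain related formulas by finite-dimensional reduction ([7]). Their proof of (3) ([6, Theorems 2 and 3]) also passes through singular functionals.

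Here (1) is read off from the biconjugate theorem in $X^*$, and (2) from one separating hyperplane. The main simplification concerns (3). We approximate an affine minorant of $I_f$ by integrals of affine minorants of the $f_t$, make these converge almost everywhere by taking convex combinations, and apply Fatou's lemma. That lemma gives information exactly at the points of $\operatorname{dom}I_f$, which accounts for the normal cone. The conjugate formulas [9, Theorem 4.7] and the ε-version of (3), [9, Corollary 4.8], are obtained at no extra cost.

Several ingredients are known, and we prove them so that no work is hidden.

- Proposition 3.1 is a special case of the Rockafellar–Valadier theorem, and the pasting argument behind it is standard (see [3]).
- Studying the continuous infimal convolution through its conjugate goes back to Ioffe and Tikhomirov ([12]) and Valadier ([16]).
- The separation used for (2) is the usual one behind the Moreau–Rockafellar rule.
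- Lemma 2.3 is the elementary substitute for Komlós' theorem ([13]) given by Delbaen and Schachermayer ([8, Lemma A1.1]).
- Komlós-type limits are an established tool for lower closure and vector Fatou lemmas; see Balder and Hess ([1]) and Cornet and Martins-da-Rocha ([5]).

To our knowledge, the use of such limits in place of singular functionals in (3) is new, as is the identification of (H).

Section 2 fixes the notation and contains three lemmas. Section 3 computes the conjugate of $I_f$. Section 4 derives (1)–(3) and discusses (H).

## 2. Notation and auxiliary results

Throughout, $X$ is a real Hausdorff locally convex space, and its dual $X^*$ carries a locally convex topology compatible with the pairing. Both are Suslin, that is, continuous images of Polish spaces. The family of closed convex balanced neighborhoods of $0$ in $X$ is $\mathcal N_X$. We write $\sigma_A$, $\mathrm i_A$ and $A^\circ$ for the support function, the indicator function and the polar of a set $A$.

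For a proper function $\varphi$ with conjugate $\varphi^*$, and for $\varepsilon\ge0$,

$$\partial_\varepsilon\varphi(x)=\{x^*:\ \varphi(x)+\varphi^*(x^*)-\langle x^*,x\rangle\le\varepsilon\}.\tag{4}$$

We set $\partial:=\partial_0$, $\mathrm N^\varepsilon_A:=\partial_\varepsilon\mathrm i_A$ and $\mathrm N_A:=\mathrm N_A^0$. The symbol $\mathrm{cl}^{w^*}$ denotes the weak\* closure of a set, or the weak\* lsc hull of a function.

The measure space $(T,\mathcal E,\mu)$ is complete and σ-finite. Leaving aside the trivial case $\mu=0$, we fix a measurable $\eta>0$ with $\int_T\eta\,d\mu=1$. The probability $\nu:=\eta\mu$ has the same null sets as $\mu$. Measurability refers to Borel σ-algebras and their products.

As in [9], and modulo equality a.e.:

- $L^\infty:=L^\infty(T,X)$ consists of the measurable maps $T\to X$ that are bounded off a null set.
- $L^1:=L^1(T,X^*)$ consists of the measurable $u:T\to X^*$ such that $\int_T\sigma_V(u(t))\,d\mu<\infty$ for some $V\in\mathcal N_X$.

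For such $u$ and $V$, the linear form $x\mapsto\int_T\langle u(t),x\rangle\,d\mu$ is bounded on $V$. It is thus an element of $X^*$, denoted by $\bar u$. The integral of a multifunction is the set of the $\bar u$, where $u\in L^1$ runs over its a.e. selections.

We use the geometric Hahn–Banach theorem and the Fenchel–Moreau theorem. The latter says that a proper lsc convex function has a proper conjugate, and that the biconjugate of a convex function with proper conjugate is its lsc hull ([18, Section 2.3]). We also use three general facts about a Suslin space $Z$.

**(S1)** If $Z$ is locally convex, a map $T\to Z$ is measurable as soon as its composition with every continuous linear form is measurable ([4, Theorem III.36]).

**(S2)** If $G\in\mathcal E\otimes\mathcal B(Z)$ has nonempty sections $G_t$, there are measurable maps $z_n:T\to Z$ such that $\{z_n(t):n\ge1\}$ is a dense subset of $G_t$ for each $t$ ([4, Theorem III.22]).

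**(S3)** A finite Borel measure on $Z$ is carried by a countable union of compact sets ([2, Theorem 7.4.3]).

A *convex normal integrand* on $T\times Z$ is a jointly measurable function $g$ such that each $g_t:=g(t,\cdot)$ is proper, convex and lsc.

**Lemma 2.1.** *The pairing is jointly measurable on $X^*\times X$. Moreover, let $(Z,Z')$ be $(X,X^*)$ or $(X^*,X)$, and let $g$ be a convex normal integrand on $T\times Z$. Then there are measurable maps $z_n:T\to Z$ such that*

$$g_t^*(z')=\sup_{n\ge1}\,\big[\langle z',z_n(t)\rangle-g_t(z_n(t))\big]\qquad(t\in T,\ z'\in Z').\tag{5}$$

*In particular, $(t,z')\mapsto g_t^*(z')$ is a convex normal integrand.*

**Proof.** Write $X$ as a continuous image of a Polish space, and let $F_1,F_2,\dots$ be the closures of the images of the sets of a countable base. The set $\{(x^*,x):\langle x^*,x\rangle>c\}$ is the union, over all $k$ and all rationals $q>c$, of the closed rectangles $\{x^*:x^*\ge q\text{ on }F_k\}\times F_k$. This proves the first assertion.

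By (S2), there are measurable maps $(z_n,r_n)$ whose values at $t$ form a dense subset of $\operatorname{epi}g_t$. Hence $g_t^*(z')=\sup_n[\langle z',z_n(t)\rangle-r_n(t)]$. Since $g_t(z_n(t))\le r_n(t)$, this gives (5). □

Bounded sets are absorbed by every $V\in\mathcal N_X$, so $\langle u(\cdot),y(\cdot)\rangle$ is integrable for $u\in L^1$ and $y\in L^\infty$. About the Mackey topology $\tau(L^\infty,L^1)$ we only need to know that it is locally convex and that its continuous linear forms are the maps $y\mapsto\int_T\langle u,y\rangle\,d\mu$, $u\in L^1$.

A family $S$ of measurable maps $T\to Z$ is *stable* if $1_Az+1_{T\setminus A}w\in S$ whenever $z,w\in S$ and $A\in\mathcal E$. Both $L^\infty$ and $L^1$ are stable. A measurable map $z$ is *piecewise in $S$* if there are $w_1,w_2,\ldots\in S$ with $z(t)\in\{w_k(t):k\ge1\}$ a.e. Two cases will be used.

- Every measurable $y:T\to X$ is piecewise in $L^\infty$. Indeed, take the maps $1_{\{y\in K_k\}}y$, where the compact sets $K_k$ are given by (S3) for the image of $\nu$ under $y$.
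- Under (H), every measurable $v:T\to X^*$ is piecewise in $L^1$. Indeed, take the maps $1_{\{v\in V_k^\circ\}\cap\{\eta\ge1/m\}}v$ for $k,m\ge1$.

**Lemma 2.2.** *Let $S$ be stable and let $h:T\times Z\to[-\infty,+\infty]$ be jointly measurable. Suppose that $z_0\in S$, that $h(\cdot,z_0(\cdot))$ is integrable, and that $z_1,z_2,\dots$ are piecewise in $S$. Then*

$$\int_T\sup_{n\ge0}h(t,z_n(t))\,d\mu\le\sup_{z\in S}\int_Th(t,z(t))\,d\mu,$$

*where the last supremum is over those $z$ for which the integral exists in $[-\infty,+\infty]$.*

**Proof.** Replacing each $z_n$, $n\ge1$, by the corresponding countably many members of $S$ can only increase the left-hand side. So assume that all $z_n$ belong to $S$. Put $w_0:=z_0$. Let $w_n$ equal $z_n$ where $h(t,z_n(t))>h(t,w_{n-1}(t))$, and $w_{n-1}$ elsewhere. Then $w_n\in S$ and $h(t,w_n(t))=\max_{k\le n}h(t,z_k(t))$. Conclude by monotone convergence. □

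**Lemma 2.3.** ([8]) *Let $g_1,g_2,\dots$ be measurable functions from a σ-finite measure space to $[0,+\infty[$. Then there are $h_n\in\operatorname{co}\{g_k:k\ge n\}$ converging a.e. in $[0,+\infty]$.*

**Proof.** Passing to an equivalent measure, we may assume that the measure is finite. Let $c_n$ be the infimum of $\int e^{-2h}$ over $h\in\operatorname{co}\{g_k:k\ge n\}$, and let $h_n$ attain it up to $1/n$. The sequence $(c_n)$ is nondecreasing and bounded. For $p\ge n$, the function $(h_n+h_p)/2$ is admissible for $c_n$, so

$$\int(e^{-h_n}-e^{-h_p})^2=\int e^{-2h_n}+\int e^{-2h_p}-2\int e^{-(h_n+h_p)}\le c_p-c_n+\frac2n.$$

Thus $(e^{-h_n})$ converges in $L^2$, and a subsequence converges a.e. The corresponding subsequence of $(h_n)$ has the required properties. □

## 3. Convex integral functions and duality

From now on, $f$ is a convex normal integrand on $T\times X$ such that, for some $\gamma\in L^1$ and some integrable $\beta:T\to\mathbb R$,

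$$f_t\ge\langle\gamma(t),\cdot\rangle+\beta(t)\ \text{ for a.e. }t,\qquad\text{and}\qquad D:=\operatorname{dom}I_f\ne\emptyset.\tag{6}$$

The first condition is (22) of [9]. It ensures that $I_f$ and $\tilde I_f$ are convex functions with values in $\mathbb R\cup\{+\infty\}$. We identify points of $X$ with constant maps, and define

$$J(u):=\int_Tf_t^*(u(t))\,d\mu\quad(u\in L^1),\qquad\psi(x^*):=\inf\{J(u):u\in L^1,\ \bar u=x^*\}.$$

Thus $\psi$ is the continuous infimal convolution of the $f_t^*$. For $x\in D$, Fenchel's inequality provides the integrable lower bound $f_t^*(u(t))\ge\langle u(t),x\rangle-f_t(x)$. Hence $J$ is well defined and $J>-\infty$. Both $J$ and $\psi$ are convex, and $J(\gamma)$ is finite by (6).

Integrating the same bound gives $\langle x^*,x\rangle-I_f(x)\le J(u)+\langle x^*-\bar u,x\rangle$ for $x\in D$. Therefore

$$(I_f)^*(x^*)\le J(u)+\sigma_D(x^*-\bar u)\qquad(x^*\in X^*,\ u\in L^1).\tag{7}$$

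**Proposition 3.1.** *Assume* (6).

(a) *For every $u\in L^1$, $\ J(u)=\sup_{y\in L^\infty}\big[\int_T\langle u,y\rangle\,d\mu-\tilde I_f(y)\big]$.*

(b) *Under* (H)*, for every $x\in X$, $\ I_f(x)=\sup_{u\in L^1}[\langle\bar u,x\rangle-J(u)]=\psi^*(x)$.*

**Proof.** Fenchel's inequality gives "≥" in both cases. For "≤", apply Lemma 2.2 to the maps $z_n$ of Lemma 2.1, with the following data.

For (a), take $g=f$, $S=L^\infty$, $h(t,z)=\langle u(t),z\rangle-f_t(z)$, and let $z_0$ be a point of $D$.

For (b), take $g_t=f_t^*$, so that $g_t^*=f_t$, together with $S=L^1$, $h(t,z)=\langle z,x\rangle-f_t^*(z)$ and $z_0=\gamma$. □

**Theorem 3.2.** *Assume* (6)*. If* (H) *holds, then*

$$(I_f)^*=\mathrm{cl}^{w^*}\psi.\tag{8}$$

*The following assertions hold without assuming* (H).

(i) *If $\tilde I_f$ is $\tau(L^\infty,L^1)$-continuous at some $x_0\in D$, then for all $x^*\in X^*$*

$$(I_f)^*(x^*)=\min\{J(u):u\in L^1,\ \bar u=x^*\}.$$

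(ii) *If $X$ is a separable Banach space and $\tilde I_f$ is norm continuous at some $x_0\in D$, then for all $x^*\in X^*$*

$$(I_f)^*(x^*)=\min_{u\in L^1}\,\big[J(u)+\sigma_D(x^*-\bar u)\big].$$

**Proof.** Under (H), the convex function $\psi$ has the proper conjugate $I_f$, by Proposition 3.1(b). So (8) is the Fenchel–Moreau theorem.

For (i) and (ii), put $r:=(I_f)^*(x^*)>-\infty$. By (7), it suffices to find an admissible $u$ at which the minimized expression is at most $r$. If $r=+\infty$, take $u=\eta(\cdot)x^*$. We now suppose that $r$ is finite.

(i) The interior $U$ of the convex set $\operatorname{epi}\tilde I_f\subset L^\infty\times\mathbb R$ contains the point $p:=(x_0,I_f(x_0)+1)$. Every $(y,s)\in U$ satisfies $s>\tilde I_f(y)$. Hence $U$ misses the affine subspace

$$M:=\{(x,\langle x^*,x\rangle-r):x\in X\}.$$

By the Hahn–Banach theorem, some closed hyperplane contains $M$ and misses $U$. It is not vertical, since $M$ contains a point directly below $p$. So it is the graph of a function $y\mapsto\int_T\langle u,y\rangle\,d\mu-c$ with $u\in L^1$. As it contains $M$, we have $c=r$ and $\bar u=x^*$.

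The point $p$ lies above this graph, hence so do $U$ and $\operatorname{epi}\tilde I_f\subset\operatorname{cl}U$. Proposition 3.1(a) then gives $J(u)\le r$.

(ii) Choose an open ball $B$, with center $x_0$ and radius $\rho$, such that $\tilde I_f$ is bounded above on the stable family of measurable maps $T\to B$. In particular, $B\subset D$. Extend $x_0$ to a dense sequence $(x_j)_{j\ge0}$ in $D$. By Lemma 2.2, the function

$$\kappa(t):=\sup\{f_t(x_j):x_j\in B\}\ \ge f_t(x_0)$$

is integrable.

A normed space satisfies (H), so (8) applies. It yields $u_n\in L^1$ with $J(u_n)<r+1/n$ and $|\langle\bar u_n-x^*,x_j\rangle|<1/n$ for $j\le n$. The functions $b_n(t):=f_t^*(u_n(t))$ are integrable. After discarding a null set, all $b_n(t)$, $f_t(x_j)$ and $\kappa(t)$ are finite. The affine functions $a_n(t,\cdot):=\langle u_n(t),\cdot\rangle-b_n(t)$ satisfy

$$a_n(t,\cdot)\le f_t,\qquad\liminf_n\int_Ta_n(t,x_j)\,d\mu\ge\langle x^*,x_j\rangle-r\quad(j\ge0).\tag{9}$$

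Both properties persist if each pair $(u_n,b_n)$ is replaced by a convex combination of the pairs of index at least $n$. Apply Lemma 2.3, on $T\times\mathbb N$, to the nonnegative functions

$$g_n(t,j):=f_t(x_j)-a_n(t,x_j).$$

We may then assume, besides (9), that for a.e. $t$ and all $j$ the sequence $a_n(t,x_j)$ has a limit $\alpha_j(t)\in[-\infty,f_t(x_j)]$. Since $f(\cdot,x_j)$ is integrable, Fatou's lemma for $g_n(\cdot,j)$ shows that $\alpha_j$ is integrable and that

$$\int_T\alpha_j\,d\mu\ge\langle x^*,x_j\rangle-r.\tag{10}$$

By (9), $a_n(t,\cdot)\le\kappa(t)$ on a dense subset of $B$, hence on $B$. This means that

$$\rho\|u_n(t)\|\le\kappa(t)-a_n(t,x_0).\tag{11}$$

So, for a.e. $t$, the sequence $(u_n(t))$ is bounded. It converges at each vector $x_j-x_0$, and these vectors span a dense subspace of $X$. It therefore has a weak\* limit $u(t)$. The map $u$ is measurable by (S1), and $\rho\|u\|\le\kappa-\alpha_0$ by (11). Thus $u\in L^1$.

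It follows that $b_n$ converges a.e. to $b:=\langle u(\cdot),x_0\rangle-\alpha_0$. Passing to the limit in (9) gives $\langle u(t),\cdot\rangle-b(t)\le f_t$, that is, $f_t^*(u(t))\le b(t)$. Consequently,

$$\alpha_j(t)=\langle u(t),x_j\rangle-b(t)\le\langle u(t),x_j\rangle-f_t^*(u(t))\quad\text{a.e.}$$

Integrating and using (10), we get $J(u)+\langle x^*-\bar u,x_j\rangle\le r$ for every $j$. Since $(x_j)$ is dense in $D$, this gives $J(u)+\sigma_D(x^*-\bar u)\le r$. □

## 4. Formulas for the ε-subdifferential of $I_f$

The following example shows that the Suslin property and (6) are not enough for (1).

**Example 4.1.** Let $X$ be $C[0,1]$ with the topology of pointwise convergence. Its dual is the linear span of the Dirac measures $\delta_t$, to which we give the weak\* topology. Both spaces are Suslin: they are continuous images of the Banach space $C[0,1]$ and of the disjoint union of the spaces $(\mathbb R\times[0,1])^n$, respectively.

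Take $T=[0,1]$ with Lebesgue measure, and let $f_t$ be the indicator function of $\{x\in X:x(t)=0\}$. By Lemma 2.1, $f$ is a convex normal integrand. We have $f\ge0$ and $I_f=\mathrm i_{\{0\}}$. So (6) holds, and $\partial_\varepsilon I_f(0)=X^*$ for all $\varepsilon\ge0$.

On the other hand, $\partial_\varepsilon f_t(0)=\mathbb R\delta_t$ for all $\varepsilon\ge0$. Suppose that a selection $c(t)\delta_t$ has an integral $x^*\in X^*$, even in the weak sense. Testing on the constant function $1$ shows that $c$ is integrable. The finitely supported measure $x^*$ then equals $c(t)\,dt$, so it is zero. Hence $C_\varepsilon(0)=\{0\}$, and both equalities in (1) fail.

We now prove the main theorem.

**Theorem 4.2.** *Let $f$ be a convex normal integrand satisfying* (6)*, and let $x\in X$. If* (H) *holds, then*

$$\partial_\varepsilon I_f(x)=\mathrm{cl}^{w^*}C_\varepsilon(x)\ \text{ for all }\varepsilon>0,\qquad\partial I_f(x)=\bigcap_{\varepsilon>0}\mathrm{cl}^{w^*}C_\varepsilon(x),$$

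*and the closures may be taken in any compatible topology. The following assertions hold without assuming* (H).

(i) *If $\tilde I_f$ is $\tau(L^\infty,L^1)$-continuous at some $x_0\in D$, then $\partial_\varepsilon I_f(x)=C_\varepsilon(x)$ for all $\varepsilon\ge0$.*

(ii) *If $X$ is a separable Banach space and $\tilde I_f$ is norm continuous at some $x_0\in D$, then*

$$\partial_\varepsilon I_f(x)=\bigcup_{0\le\delta\le\varepsilon}\big(C_{\varepsilon-\delta}(x)+\mathrm N_D^\delta(x)\big)\quad\text{for all }\varepsilon\ge0.$$

*For $\varepsilon=0$, this is* (3).

**Proof.** For $u\in L^1$, the function $t\mapsto f_t(x)+f_t^*(u(t))-\langle u(t),x\rangle$ is measurable and nonnegative, with integral

$$e(u):=I_f(x)+J(u)-\langle\bar u,x\rangle.$$

By (4), its value at $t$ is at most $\varepsilon(t)$ exactly when $u(t)\in\partial_{\varepsilon(t)}f_t(x)$. Therefore

$$C_\varepsilon(x)=\{\bar u:\ u\in L^1,\ e(u)\le\varepsilon\}.\tag{12}$$

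This set is convex, so its closure is the same in all compatible topologies. If $x\notin D$, all the sets in the theorem are empty. So let $x\in D$, and put

$$\theta:=(I_f)^*+I_f(x)-\langle\cdot,x\rangle,\qquad\text{so that}\qquad\partial_\varepsilon I_f(x)=\{\theta\le\varepsilon\}.$$

Assume (H), and let $\varepsilon>0$. Set $\varphi(x^*):=\inf\{e(u):\bar u=x^*\}$. Then $\theta=\mathrm{cl}^{w^*}\varphi$ by (8), and $\inf\varphi=0$ by Proposition 3.1(b). By (12), $\{\varphi<\varepsilon\}\subset C_\varepsilon(x)\subset\{\varphi\le\varepsilon\}$. Hence

$$\emptyset\ne\{\theta<\varepsilon\}\subset\mathrm{cl}^{w^*}\{\varphi<\varepsilon\}\subset\mathrm{cl}^{w^*}C_\varepsilon(x)\subset\{\theta\le\varepsilon\}.$$

By convexity, the open segment joining a point of $\{\theta\le\varepsilon\}$ to a point of $\{\theta<\varepsilon\}$ lies in $\{\theta<\varepsilon\}$. So the last inclusion is an equality. This proves the first formula, and intersecting over $\varepsilon>0$ gives the second.

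(i) Theorem 3.2(i) says that $\theta(x^*)=\min\{e(u):\bar u=x^*\}$. Apply (12).

(ii) Theorem 3.2(ii) says that

$$\theta(x^*)=\min_{u\in L^1}\Big(e(u)+\big[\sigma_D(x^*-\bar u)-\langle x^*-\bar u,x\rangle\big]\Big).$$

Both summands are nonnegative, and the bracket is at most $\delta$ exactly when $x^*-\bar u\in\mathrm N_D^\delta(x)$. Apply (12) again. □

**Remark 4.3.** Condition (H) holds in each of the following cases.

(a) *$X$ is metrizable.* Take for $(V_k)$ a countable base of neighborhoods of $0$.

(b) *$X$ is barrelled.* By (S3), a measurable $v$ takes its values a.e. in a countable union of compact sets $K_k\subset X^*$. Each $K_k$ is weak\* bounded, hence equicontinuous.

(c) *$L^1$ is decomposable*, as is asserted in the proof of [9, Lemma 2.1] and used for [9, Proposition 3.1]. With $K_k$ as in (b), the maps $1_{\{v\in K_k\}\cap\{\eta\ge1/m\}}v$ then belong to $L^1$. Each member of $L^1$ takes its values a.e. in $\bigcup_n(V/n)^\circ$ for some $V\in\mathcal N_X$.

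In particular, $L^1$ is not decomposable in Example 4.1.

Finally, no weaker condition on the space and the measure can replace (H).

**Proposition 4.4.** *If* (H) *fails, there is a convex normal integrand $f\ge0$ with $I_f(0)=0$ for which both equalities in* (1) *fail at $x=0$.*

**Proof.** Let $v$ violate (H). Choose a sequence $(V_k)$ in $\mathcal N_X$ maximizing $\nu\{v\in\bigcup_kV_k^\circ\}$. The maximum is attained because countably many sequences can be merged into one. The set $A:=\{v\notin\bigcup_kV_k^\circ\}$ has positive measure, and $v\ne0$ on $A$. By maximality, $A\cap\{v\in(V/n)^\circ\}$ is null for all $V\in\mathcal N_X$ and $n\ge1$. Thus, for each $V\in\mathcal N_X$,

$$\sigma_V(v(t))=+\infty\quad\text{for a.e. }t\in A.\tag{13}$$

Let $f_t:=\mathrm i_{\ker v(t)}$ for $t\in A$, and $f_t:=0$ otherwise. By Lemma 2.1, $f$ is a convex normal integrand. For every $\delta\ge0$, the set $\partial_\delta f_t(0)$ is $\mathbb Rv(t)$ on $A$ and $\{0\}$ off $A$. By (13), every selection in $L^1$ vanishes a.e. Hence $C_\varepsilon(0)=\{0\}$ for all $\varepsilon\ge0$.

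It remains to find a nonzero element of $\partial I_f(0)$. Let $O$ be the union of all open sets $W\subset X^*$ for which $A\cap\{v\in W\}$ is null. Every subspace of a Suslin space is Lindelöf, so $A\cap\{v\in O\}$ is null. Pick $t_0\in A$ with $v(t_0)\notin O$.

If $x\in\operatorname{dom}I_f$, then $\langle v(t),x\rangle=0$ a.e. on $A$. So the open set $\{x^*:\langle x^*,x\rangle\ne0\}$ is contained in $O$, and $\langle v(t_0),x\rangle=0$. Therefore $0\ne v(t_0)\in\partial I_f(0)\subset\partial_\varepsilon I_f(0)$. □

## References

[1] E. J. Balder, C. Hess: *Two generalizations of Komlós' theorem with lower closure-type applications*, J. Convex Analysis 3 (1996) 25–44.

[2] V. I. Bogachev: *Measure Theory*, Vol. II, Springer, Berlin (2007).

[3] M. N. Bùi, P. L. Combettes: *Interchange rules for integral functions*, arXiv:2305.04872.

[4] C. Castaing, M. Valadier: *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Mathematics 580, Springer, Berlin (1977).

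[5] B. Cornet, V. F. Martins-da-Rocha: *Fatou's lemma for unbounded Gelfand integrable mappings*, Working Paper 200503, University of Kansas (2005).

[6] R. Correa, A. Hantoute, P. Pérez-Aros: *Characterizations of the subdifferential of convex integral functions under qualification conditions*, arXiv:1804.10705.

[7] R. Correa, A. Hantoute, P. Pérez-Aros: *Qualification conditions-free characterizations of the ε-subdifferential of convex integral functions*, arXiv:1804.00621.

[8] F. Delbaen, W. Schachermayer: *A general version of the fundamental theorem of asset pricing*, Math. Ann. 300 (1994) 463–520.

[9] A. Hantoute, A. Jourani: *Subdifferential and conjugate calculus of integral functions with and without qualification conditions*, J. Convex Analysis 30 (2023) 17–45.

[10] J.-B. Hiriart-Urruty, R. R. Phelps: *Subdifferential calculus using ε-subdifferentials*, J. Funct. Analysis 118 (1993) 154–166.

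[11] A. D. Ioffe, V. L. Levin: *Subdifferentials of convex functions*, Trans. Moscow Math. Soc. 26 (1972) 1–72.

[12] A. D. Ioffe, V. M. Tikhomirov: *On the minimization of integral functionals* (Russian), Funkts. Anal. Prilozh. 3/3 (1969) 61–70.

[13] J. Komlós: *A generalization of a problem of Steinhaus*, Acta Math. Acad. Sci. Hungar. 18 (1967) 217–229.

[14] V. L. Levin: *Convex integral functionals and the theory of lifting* (Russian), Uspekhi Mat. Nauk 30/2 (1975) 115–178.

[15] R. T. Rockafellar: *Integrals which are convex functionals*, Pacific J. Math. 24 (1968) 525–539.

[16] M. Valadier: *Intégration de convexes fermés notamment d'épigraphes. Inf-convolution continue*, Rev. Française Informat. Recherche Opérationnelle 4/R2 (1970) 57–73.

[17] M. Valadier: *Convex integrands on Souslin locally convex spaces*, Pacific J. Math. 59 (1975) 267–276.

[18] C. Zălinescu: *Convex Analysis in General Vector Spaces*, World Scientific, Singapore (2002).
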